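\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,stmaryrd}

\newcommand{\NAT}{\mathbb{N}}
\newcommand{\qdom}{\mathcal{D}}
\newcommand{\cdom}{\mathcal{C}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Prog}{\mathcal{P}}
\newcommand{\PT}{\mathcal{P}^{\ast}}
\newcommand{\Aut}{\mathcal{A}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Sp}{S_{\mathcal{P}}}
\newcommand{\bt}{\mathbf{b}}
\newcommand{\tp}{\mathbf{t}}
\newcommand{\dleq}{\trianglelefteq}
\newcommand{\tup}[1]{\overline{#1}}
\newcommand{\qto}[1]{\xrightarrow{#1}}
\newcommand{\step}{\rightsquigarrow}
\newcommand{\cder}{\vdash_{\cdom}}
\newcommand{\qder}{\vdash_{\qdom,\cdom}}
\newcommand{\qmod}{\models_{\qdom,\cdom}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\Trc}{\mathrm{Tr}}
\newcommand{\code}[1]{\ulcorner #1\urcorner}
\newcommand{\fn}[1]{\mathit{#1}}

\title{Eliminating Qualification from Finite Constraint Functional Logic Programs over Arbitrary Domains}
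\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Eliminating Qualification from Finite QCFLP Programs}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Caballero, Rodr\'iguez-Artalejo and Romero-D\'iaz translated qualified constraint functional logic programs into unqualified ones, assuming that the qualification domain is expressible in the constraint domain. We prove that finite programs do not need this assumption. Over any pair of domains and at any threshold, a finite qualified program is equivalent to finitely many renamed, unqualified copies of its own rules. If a binary data constructor is available, one finite unqualified program serves all qualification domains, attenuation factors and thresholds; only a ground argument in the goal changes. Both results extend to connectives built from monotonic operations that never exceed their arguments, together with joins over which these operations distribute. We determine the worst-case number of versions of a function needed over a linearly ordered qualification domain. We also show that neither restriction on connectives can be dropped, and that the copies cannot be computed in general.
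\end{abstract}

\noindent\textbf{Keywords:} Constraints, Functional Logic Programming, Program Transformation, Qualification, Well-Quasi-Orders.

\section{Introduction}\label{sec:intro}

Qualified declarative languages attach to each answer a value, such as a certainty degree or a cost, and let the user ask for the answers whose value reaches a threshold. The idea goes back to van Emden \cite{VE86}. Rodr\'iguez-Artalejo and Romero-D\'iaz \cite{RR08} made it parametric in a \emph{qualification domain} $\qdom$.

Caballero, Rodr\'iguez-Artalejo and Romero-D\'iaz \cite{CRR09} added qualification to the first-order part of CFLP($\cdom$), the scheme of \cite{LRV07} for lazy non-deterministic functions with constraints over a domain $\cdom$. For the resulting scheme QCFLP($\qdom,\cdom$) they proved that derivability in a rewriting logic coincides with semantic consequence \cite[Th.~2]{CRR09} and with derivability from a transformed CFLP($\cdom$)-program \cite[Th.~3 and 4]{CRR09}. Their transformation hands the qualification values to the constraint solver. It therefore requires $\qdom$ to be \emph{expressible} in $\cdom$: the non-bottom values of $\qdom$ must be data of $\cdom$, and the relation $x \dleq y \circ z$ must be a $\cdom$-constraint. This excludes, for instance, real certainty degrees over any countable constraint domain.

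In this paper we remove the hypothesis for finite programs, and we allow more general ways of combining values. Our results are the following.
\begin{enumerate}
\item For every $\qdom$, every $\cdom$, every finite QCFLP($\qdom,\cdom$)-program $\Prog$ and every threshold $d$, the consequences of $\Prog$ at $d$ are exactly those of a finite CFLP($\cdom$)-program made of renamed copies of the rules of $\Prog$. No argument, constraint or constructor is added (Theorem~\ref{thm:main}).
\item If the signature has a binary constructor, a single CFLP($\cdom$)-program $\PT$ with $2|\Prog|+4$ rules does the same for all $d$. It does not depend on $\qdom$ or on the attenuation factors. These, together with $d$, determine only a ground argument of the goal (Theorems~\ref{thm:main} and~\ref{thm:goals}).
\item These two results, and the equivalence with semantic consequence, hold for finite programs with \emph{tame} connectives (Definition~\ref{def:tame}) over any partial order with a top element. Tame connectives include t-norms, sums of costs, thresholds in rule bodies and both operations of a c-semiring. Neither restriction in the definition of tameness can be dropped (Proposition~\ref{prop:sharp}).
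\item For the domains of \cite{CRR09} there is an explicit construction in which each version of a function uses each rule at most once. Over linearly ordered domains its number of versions is optimal in the worst case, for every choice of factors and threshold (Theorems~\ref{thm:upper} and~\ref{thm:lower}). It is effective for rational certainty degrees, but no construction of the copies is effective for all computable domains (Proposition~\ref{prop:noneff}).
\end{enumerate}

The closest later work that we know is the transformation for qualified constraint logic programs in \cite{CRR14}. It supports body thresholds and proximity relations, and it allows qualification values to be encoded by an injection. It still assumes expressibility, and its language has no lazy functions. We do not treat proximity relations. General connectives are familiar from multi-adjoint \cite{MOV01} and semiring-based \cite{BMR01} logic programming. Moreno, Penabad and Vidal \cite{MPV16} postpone their evaluation by computing symbolic answers, which are afterwards interpreted in the lattice. The second part of our Theorem~\ref{thm:goals} uses the same idea, whereas in Theorem~\ref{thm:main} the unqualified program enforces the threshold by itself.

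Several of our tools come from other areas. Straccia \cite{Str04} reduced fuzzy description logics to classical ones by using one copy of a symbol for each relevant degree. Trace terms, and the specialization of Horn clauses by tree automata over them, are due to Gallagher and his coauthors \cite{GL96,KGG15}. Conditions for the cuts of a weighted tree language to be regular were studied in \cite{BMSTV06}. In the absence of joins, our finiteness argument is essentially that of Ehrenfeucht, Haussler and Rozenberg \cite{EHR83} and of Blok and van Alten \cite{BA05}, based on Higman's theorem \cite{Hig52}. To handle joins we use better-quasi-orders \cite{NW65}. Our contribution is the elimination theorem obtained with these tools, together with the bounds and counterexamples that delimit it.

\begin{figure}[t]
\small
\[
\begin{array}{l@{\qquad}l@{\quad}l}
\textbf{Qualified rules} & \textbf{Copies for the threshold } 0.65 & \\[2pt]
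\fn{reach}(X) \qto{1} X & \fn{reach}_i(X) \to X & (0 \le i \le 4)\\
\fn{reach}(X) \qto{0.9} \fn{reach}(\fn{road}(X)) & \fn{reach}_{i+1}(X) \to \fn{reach}_i(\fn{road}_i(X)) & (0 \le i \le 3)\\
\fn{reach}(X) \qto{0.8} \fn{reach}(\fn{ferry}(X)) & \fn{reach}_{i+3}(X) \to \fn{reach}_i(\fn{ferry}_i(X)) & (0 \le i \le 1)\\
\fn{reach}(X) \qto{0.7} \fn{reach}(\fn{track}(X)) & \fn{reach}_4(X) \to \fn{reach}_0(\fn{track}_0(X)) &
\end{array}
\]
\caption{Reachability through unreliable connections}\label{fig:example}
\end{figure}

Figure~\ref{fig:example} illustrates the first result with certainty degrees. The functions $\fn{road}$, $\fn{ferry}$ and $\fn{track}$ are given by unattenuated facts, which all their versions inherit. A place is reachable from $a$ with certainty at least $0.65$ exactly when it is a value of $\fn{reach}_4(a)$. In this example only finitely many products of factors lie above the threshold. That is false in general: with lexicographically ordered costs in $\NAT^2$, every multiple of $(0,1)$ is within the budget $(1,0)$. What we shall prove is that a threshold distinguishes only finitely many classes among the values that a program can generate.

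Section~\ref{sec:domains} introduces the domains and proves this finiteness property. Section~\ref{sec:scheme} develops the semantics of programs with general connectives, and Section~\ref{sec:transf} contains the transformations and the main theorem. Section~\ref{sec:limits} studies their size and their limits. Section~\ref{sec:concl} gives our conclusions.

\section{Qualification and Constraint Domains}\label{sec:domains}

\begin{definition}[Qualification Domains]\label{def:qd}
A \emph{qualification domain} is a bounded lattice $\langle D,\dleq,\bt,\tp\rangle$ with an associative, commutative and monotonic operation $\circ$ that has the top element $\tp$ as its unit and distributes over the meet $\sqcap$. \qed
\end{definition}

It follows that $d \circ e \dleq e$. The definition in \cite{CRR09} also asks this inequality to be strict when $d,e \notin \{\bt,\tp\}$. We never need that axiom, and the particular qualification domains used below satisfy it. The domain $\U$ of certainty degrees is $[0,1]$ with multiplication. Most of our results need less structure.

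\begin{definition}[Connectives and Tameness]\label{def:tame}
A \emph{qualification structure} is a partial order $\qdom = \langle D,\dleq,\tp\rangle$ with a top element. A \emph{connective} is a monotonic map $g : D^N \to D$, where $N \ge 0$. It is \emph{attenuating} if $g(\tup{x}) \dleq x_i$ for all $\tup{x}$ and all $1 \le i \le N$; in particular, constants are attenuating. A set $\Gamma$ of connectives is \emph{tame} if there is a finite set $G$ of attenuating connectives satisfying one of the following conditions:
\begin{description}
\item[(T1)] Each member of $\Gamma$ is defined by a term over $G$.
\item[(T2)] $\qdom$ has binary joins $\sqcup$, each member of $G$ preserves them in each argument, and each member of $\Gamma$ is defined by a term over $G \cup \{\sqcup\}$.
\end{description}
The defining terms may repeat or omit variables. \qed
\end{definition}

\begin{example}[Tame connectives]\label{ex:tame}
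\begin{enumerate}
\item In a qualification domain, the maps $\alpha \circ (x_1 \sqcap \dots \sqcap x_N)$, with $\alpha$ ranging over a finite set, satisfy (T1). Take for $G$ the constant $\tp$, the meet and the maps $x \mapsto \alpha \circ x$. The empty meet is $\tp$.
\item One may add to this $G$ the operation $\circ$ itself, and finitely many tests sending $x$ to $x$ if $w \dleq x$ and to $\bt$ otherwise. Such tests express body thresholds in the style of \cite{CRR14}.
\item Finitely many polynomials over a c-semiring \cite{BMR01} satisfy (T2), since the sum is the join and the product is attenuating and distributes over it.
\item On a linear order all connectives preserve binary joins. Hence any finite set of combinations of constants, t-norms and $\max$ on $[0,1]$ is tame. The t-norms need not be continuous or computable. \qed
\end{enumerate}
\end{example}

A quasi-order $\preceq$ is a \emph{well-quasi-order} (wqo) if every infinite sequence has indices $i<j$ with $x_i \preceq x_j$. Every infinite sequence then has an infinite ascending subsequence. For a finite ranked alphabet $F$, let $\preceq$ be the least quasi-order on ground $F$-terms that is compatible with the symbols of $F$ and satisfies $s_i \preceq g(s_1,\dots,s_n)$. For sets of terms, write $S \preceq^{*} S'$ if each $s' \in S'$ satisfies $s \preceq s'$ for some $s \in S$.

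The next lemma is a known consequence of better-quasi-order theory; compare \cite{NW65,Jan99}. We derive it from two standard theorems. Let $[V]^\omega$ be the set of infinite subsets of an infinite $V \subseteq \NAT$, and put $X^- = X \setminus \{\min X\}$. A map on $[V]^\omega$ is \emph{continuous} if its value at each $X$ is determined by a finite initial segment of $X$. A \emph{bad array} is a continuous map $f$ from some $[V]^\omega$ to terms such that $f(X) \not\preceq f(X^-)$ for all $X$.
\begin{description}
\item[Ramsey property \cite{GP73}.] A continuous map from $[V]^\omega$ to a finite set is constant on $[V']^\omega$ for some infinite $V' \subseteq V$.
\item[Minimal bad arrays \cite{Sim85}.] If there is a bad array, then there is one, $f$ on $[V]^\omega$, for which no bad array $f'$ on any $[V']^\omega \subseteq [V]^\omega$ has $f'(X)$ a proper subterm of $f(X)$ for all $X \in [V']^\omega$. This is the minimal bad array lemma, in the form given in \cite[Sect.~1]{FPS23}, with the subterm order as partial ranking.
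\end{description}

\begin{lemma}[Sets of terms]\label{lem:wqo}
The quasi-order $\preceq^{*}$ is a wqo.
\end{lemma}
\begin{proof}
Suppose that $S_i \not\preceq^{*} S_j$ for all $i<j$, and choose $y_{ij} \in S_j$ lying above no member of $S_i$. Then $y_{ij} \not\preceq y_{jl}$ for $i<j<l$. Sending $X$ to $y_{ij}$, where $i<j$ are its two least elements, thus defines a bad array.

Take a minimal bad array $f$. By the Ramsey property, all $f(X)$ have the same root symbol on some $[V']^\omega$. For $X \in [V']^\omega$, badness and compatibility give a least position $i(X)$ such that the argument of $f(X)$ at that position is not $\preceq$-below the argument of $f(X^-)$ at that position. The map $i$ is continuous, so it is constant on some $[V'']^\omega \subseteq [V']^\omega$. There, the argument of $f(X)$ at this fixed position defines a bad array of proper subterms, contradicting minimality. \qed
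\end{proof}

\begin{proposition}[Finite abstraction]\label{prop:finite}
Let $\Gamma$ be tame, and let $U \subseteq D$ be non-empty and upward closed. There are a set $A \subseteq D$, containing $\tp$ and closed under $\Gamma$, and a finite family $Q$ of subsets of $A$ such that:
\begin{enumerate}
\item $U \cap A \in Q$, and every member of $Q$ contains $\tp$.
\item If $\gamma \in \Gamma$, $\tup{a} \in A^N$ and $\gamma(\tup{a}) \in J \in Q$, then there are $J_1,\dots,J_N \in Q$ with $a_i \in J_i$ and $\gamma(J_1 \times \dots \times J_N) \subseteq J$.
\end{enumerate}
\end{proposition}
\begin{proof}
Fix $G$ as in Definition~\ref{def:tame}. A \emph{context} is a term built from $G$, the constant $\tp$, any number of occurrences of one variable $\Box$ and, in case (T2), the symbol $\sqcup$. A context $C$ denotes a monotonic map $x \mapsto C(x)$. Let $A$ be the set of values of the contexts without $\Box$. It contains $\tp$ and is closed under $\Gamma$.

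\smallskip\noindent
[\emph{Descending subsequences.}] Regard join-free contexts as ground terms over $F = G \cup \{\tp,\Box\}$. The members of $G$ are monotonic and attenuating, so $m \preceq m'$ implies $m'(x) \dleq m(x)$ for all $x$. Every context $C$ has a finite non-empty set $S(C)$ of join-free contexts with $C(x) = \bigsqcup_{m \in S(C)} m(x)$. In case (T1) take $\{C\}$, and in case (T2) distribute all joins outwards. Hence $S(C) \preceq^{*} S(C')$ implies $C'(x) \dleq C(x)$ for all $x$. By Lemma~\ref{lem:wqo}, every infinite sequence of contexts has an infinite subsequence that is pointwise non-increasing. In particular this holds for sequences in $A$.

\smallskip\noindent
[\emph{Residuals.}] Call $U/C = \{a \in A \mid C(a) \in U\}$ a \emph{residual}. It is upward closed within $A$. If there were infinitely many residuals, the previous step would give contexts with $U/C_0 \supsetneq U/C_1 \supsetneq \cdots$. Choose $a_i \in (U/C_i) \setminus (U/C_{i+1})$. There are $i<j$ with $a_j \dleq a_i$. Since $a_j \in U/C_j \subseteq U/C_{i+1}$, upward closure gives $a_i \in U/C_{i+1}$, a contradiction. So there are finitely many residuals.

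\smallskip\noindent
[\emph{The family $Q$.}] Let $Q$ consist of the non-empty sets that are intersections of residuals. It includes $A = U/\tp$ and $U \cap A = U/\Box$. Its members contain $\tp$ by upward closure, which proves item~1.

For item~2, let $J_i$ be the intersection of the residuals containing $a_i$. Take any $a'_i \in J_i$ $(1 \le i \le N)$ and any residual $U/C \supseteq J$. We show by induction on $i$ that $\gamma(a'_1,\dots,a'_i,a_{i+1},\dots,a_N) \in U/C$. For $i=0$ this is the hypothesis. For $i>0$, the map
\[ x \mapsto C(\gamma(a'_1,\dots,a'_{i-1},x,a_{i+1},\dots,a_N)) \]
is denoted by a context. Its residual contains $a_i$ by the induction hypothesis, and therefore contains $a'_i$. Since $J$ is the intersection of the residuals that include it, $\gamma(a'_1,\dots,a'_N) \in J$. \qed
\end{proof}

We use constraint domains as in \cite[Def.~2]{CRR09}. A signature $\Sigma$ has data constructors $c$, among them $\fn{true}$ and $\fn{false}$, primitive function symbols $p$ and defined function symbols $f$. \emph{Expressions} are built from these symbols, variables, basic values and the undefined value $\bot$. From now on, \emph{terms} are the expressions without primitive or defined symbols, and \emph{total} means free of $\bot$. The information ordering $\sqsubseteq$ is the least partial order that is compatible with the symbols and has $\bot$ as least element. Substitutions map variables to terms.

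A \emph{constraint domain} $\cdom$ interprets each $p$ by a relation $p(\tup{t}) \to t$ on ground terms. The relation is preserved by increasing the arguments or decreasing the result, and each result is $\bot$, a basic value or a nullary constructor. An \emph{atomic constraint} $\delta$ has the form $p(\tup{e}) == v$, where $v$ is a variable, a basic value or a nullary constructor. The letter $\Pi$ denotes a finite set of atomic constraints without defined symbols, and $\models_\cdom$ denotes entailment in $\cdom$. Our transformations add only defined symbols to $\Sigma$, so they change neither $\cdom$ nor $\models_\cdom$. \emph{No relation between $\qdom$ and $\cdom$ is assumed.}

\section{A Qualified Scheme with General Connectives}\label{sec:scheme}

\subsection{Programs, Proofs and Traces}

A CFLP($\cdom$)-program is a set of rules $f(t_1,\dots,t_n) \to r \Leftarrow \delta_1,\dots,\delta_m$, free of $\bot$, whose argument terms repeat no variable. A \emph{statement} has the form $\psi \Leftarrow \Pi$, where $\psi$ is an atomic constraint or a production $e \to t$ from an expression to a term. It is \emph{trivial} if $\Pi$ is unsatisfiable or $\psi$ is $e \to \bot$. Derivability $\Prog \cder \psi \Leftarrow \Pi$ is defined by the logic in Fig.~\ref{fig:crwl}, taken from \cite{LRV07,CRR09}. Trivial statements are inferred by \textbf{TI} only.

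\begin{figure}[t]
\small\centering
\begin{tabular}{|@{\quad}l@{\quad}|}\hline
\\[-4pt]
\textbf{TI}\quad $\dfrac{}{\ \psi\ }$ \ if $\psi \Leftarrow \Pi$ is trivial.\\[10pt]
\textbf{RR}\quad $\dfrac{}{v \to v}$ \ if $v$ is a variable or a basic value.\\[12pt]
\textbf{DC}\quad $\dfrac{(e_i \to t_i)_{i=1\ldots n}}{c(\tup{e}) \to c(\tup{t})}$\\[14pt]
\textbf{DF}\quad $\dfrac{(e_i \to t_i\theta)_{i=1\ldots n} \qquad r\theta \to t \qquad (\delta_j\theta)_{j=1\ldots m}}{f(\tup{e}) \to t}$\\[10pt]
\qquad if $(f(\tup{t}) \to r \Leftarrow \delta_1,\dots,\delta_m) \in \Prog$ and $\theta$ is a substitution.\\[8pt]
\textbf{PF}\quad $\dfrac{(e_i \to t_i)_{i=1\ldots n}}{p(\tup{e}) \to v}$ \ if $\Pi \models_\cdom p(\tup{t}) \to v$.\\[14pt]
\textbf{AC}\quad $\dfrac{(e_i \to t_i)_{i=1\ldots n}}{p(\tup{e}) == v}$ \ if $\Pi \models_\cdom p(\tup{t}) == v$.\\[12pt]
\hline
\end{tabular}
\caption{The rewriting logic CRWL($\cdom$). All statements carry the same suffix $\Leftarrow \Pi$. In \textbf{PF} and \textbf{AC}, $v$ is a variable, a basic value or a nullary constructor}\label{fig:crwl}
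\end{figure}

We need two known facts; see \cite[Lemma~2]{LRV07} and \cite[Lemma~4]{CRR09}.

\begin{lemma}[Properties of CRWL($\cdom$)]\label{lem:crwl}
For every CFLP($\cdom$)-program $\Prog$:
\begin{enumerate}
\item Approximation: if $\Pi$ is satisfiable and $t,t'$ are terms, then $\Prog \cder t \to t' \Leftarrow \Pi$ iff $t' \sqsubseteq t$.
\item Entailment: if $\Prog \cder e \to t \Leftarrow \Pi$, $\Pi' \models_\cdom \Pi\sigma$, $e\sigma \sqsubseteq e'$ and $t' \sqsubseteq t\sigma$, then $\Prog \cder e' \to t' \Leftarrow \Pi'$.
\end{enumerate}
\end{lemma}

The \emph{sites} of a statement, or of a rule body $r \Leftarrow \Delta$, are its occurrences of defined symbols, listed from left to right. A substitution neither creates nor removes sites.

\begin{definition}[Qualified Programs]\label{def:prog}
A \emph{qualified program} over a qualification structure $\qdom$ is a family $\Prog$ of CFLP($\cdom$)-rules, in which each rule $R$ carries a connective $\gamma_R$ with one argument for each site of its body. The program is \emph{tame} if $\{\gamma_R \mid R \in \Prog\}$ is tame. A QCFLP($\qdom,\cdom$)-rule $f(\tup{t}) \qto{\alpha} r \Leftarrow \Delta$ of \cite{CRR09} is given the connective $\alpha \circ (x_1 \sqcap \dots \sqcap x_N)$. \qed
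\end{definition}

By Example~\ref{ex:tame}, every finite QCFLP($\qdom,\cdom$)-program is tame. A \emph{plain proof} from a qualified program is a CRWL($\cdom$)-proof that ignores the connectives, with each \textbf{DF} step labelled by the rule it uses.

\begin{definition}[Traces]\label{def:trace}
\emph{Traces} are given by $\tau ::= \bullet \mid R(\tau_1,\dots,\tau_N)$, where $R \in \Prog$ and $\gamma_R$ has arity $N$. Their values are $\val(\bullet) = \tp$ and $\val(R(\tup{\tau})) = \gamma_R(\val(\tau_1),\dots,\val(\tau_N))$. A plain proof assigns a trace to each site of its conclusion, according to its last step:
\begin{enumerate}
\item \textbf{TI} assigns $\bullet$ to all sites. The conclusion of \textbf{RR} has no sites.
\item In \textbf{DC}, \textbf{DF}, \textbf{PF} and \textbf{AC}, the sites within an argument $e_i$ keep the traces assigned by the proof of the premise for $e_i$.
\item In \textbf{DF} with the rule $R$, the outermost site receives $R(\tup{\tau})$, where $\tup{\tau}$ lists the traces assigned in the premises $r\theta \to t$, $\delta_1\theta,\dots,\delta_m\theta$.
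\end{enumerate}
We write $\Trc(\psi \Leftarrow \Pi)$ for the set of tuples of traces assigned by the plain proofs of $\psi \Leftarrow \Pi$. \qed
\end{definition}

Thus $\bullet$ marks a call that lazy evaluation does not need.

\begin{definition}[Automata and Specialized Programs]\label{def:aut}
An \emph{automaton} $\Aut$ for $\Prog$ has a set of states and a set of transitions $q \step R(q_1,\dots,q_N)$. Its languages $L(q)$ are the least sets of traces such that $\bullet \in L(q)$, and $R(\tup{\tau}) \in L(q)$ whenever $q \step R(\tup{q})$ and $\tau_i \in L(q_i)$ for all $i$.

For each defined symbol $f$ and state $q$, take a new defined symbol $f_q$ of the same arity, called a \emph{version} of $f$. Let $o[\tup{q}]$ be the result of subscripting the $i$-th site of $o$ with $q_i$. We write $o[q]$ when all the subscripts are $q$. The \emph{specialized program} $\Prog[\Aut]$ is the CFLP($\cdom$)-program with the rule
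\[ f_q(\tup{t}) \to (r \Leftarrow \Delta)[\tup{q}] \]
for each rule $R : f(\tup{t}) \to r \Leftarrow \Delta$ of $\Prog$ and each transition $q \step R(\tup{q})$. \qed
\end{definition}

\begin{lemma}[Specialization]\label{lem:spec}
$\Prog[\Aut] \cder \psi[\tup{q}] \Leftarrow \Pi$ iff some $\tup{\tau} \in \Trc(\psi \Leftarrow \Pi)$ satisfies $\tau_i \in L(q_i)$ for all $i$.
\end{lemma}
\begin{proof}
Subscripts affect neither triviality nor the side conditions of \textbf{RR}, \textbf{PF} and \textbf{AC}.

\smallskip\noindent
($\Rightarrow$) Erase the subscripts in a proof, labelling each \textbf{DF} step by a rule from which its copy comes. This gives a plain proof, and we check the condition on traces by induction. For \textbf{TI} we use $\bullet \in L(q)$. Sites within arguments are covered by the induction hypothesis. It remains to consider the outermost site $f_q$ of a \textbf{DF} step whose copy comes from $q \step R(\tup{p})$. The sites of the body premises carry the subscripts $\tup{p}$, so their traces satisfy $\tau'_j \in L(p_j)$ by induction. Hence $R(\tup{\tau'}) \in L(q)$.

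\smallskip\noindent
($\Leftarrow$) We use induction on the plain proof, for all $\tup{q}$ at once. A step other than \textbf{DF} is repeated with subscripts. In a \textbf{DF} step the outermost site has a trace $R(\tup{\tau'}) \in L(q_1)$, so some transition $q_1 \step R(\tup{p})$ has $\tau'_j \in L(p_j)$ for all $j$. The induction hypothesis derives the body premises with subscripts $\tup{p}$, and the argument premises with the remaining subscripts of $\tup{q}$. Now apply \textbf{DF} with the corresponding copy of $R$ and the same substitution. \qed
\end{proof}

\subsection{Rewriting Logic and Least Models}

Let $\Aut_\qdom$ be the automaton with state set $D$ and with $d \step R(\tup{d})$ iff $d \dleq \gamma_R(\tup{d})$. A \emph{qualified statement} $\varphi$ is a statement whose sites carry subscripts from $D$. We write $\psi\sharp d$ for $\psi[d]$, and we define qualified derivability by
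\[ \Prog \qder \varphi \quad\text{iff}\quad \Prog[\Aut_\qdom] \cder \varphi . \]
In words, a rule establishes a call at level $d$ if the calls in its body are established at levels $\tup{d}$ with $d \dleq \gamma_R(\tup{d})$.

\begin{lemma}[Derivability through traces]\label{lem:traces}
$\Prog \qder \psi\sharp d \Leftarrow \Pi$ iff some $\tup{\tau} \in \Trc(\psi \Leftarrow \Pi)$ satisfies $d \dleq \val(\tau_i)$ for all $i$.
\end{lemma}
\begin{proof}
In $\Aut_\qdom$ we have $\tau \in L(d)$ iff $d \dleq \val(\tau)$, by induction on $\tau$. The forward direction uses monotonicity of the connectives. For the converse, take the transition to the values of the immediate subtraces. Now apply Lemma~\ref{lem:spec}. \qed
\end{proof}

The logic QCRWL($\qdom,\cdom$) of \cite{CRR09} is presented differently. It attaches a value other than $\bt$ to every statement in Fig.~\ref{fig:crwl}. The value $d$ of a conclusion must satisfy $d \dleq d_i$ for the value $d_i$ of each argument premise. In \textbf{DF} it must also satisfy $d \dleq \alpha \circ d'_j$ for the values $d'_0,\dots,d'_m$ of the body premises.

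\begin{proposition}[Conservativity]\label{prop:cons}
For a QCFLP($\qdom,\cdom$)-program and $d \ne \bt$, we have $\Prog \qder \psi\sharp d \Leftarrow \Pi$ iff this statement is derivable in QCRWL($\qdom,\cdom$).
\end{proposition}
\begin{proof}
For a plain proof $T$, let $v(T)$ be the meet of the values of the traces it assigns. Then $v(T) = \tp$ for \textbf{TI} and \textbf{RR}, and $v(T) = \bigsqcap_i v(T_i)$ for \textbf{DC}, \textbf{PF} and \textbf{AC}. For \textbf{DF}, with argument subproofs $T_i$ and body subproofs $T'_j$, distributivity gives
\[ v(T) = \bigsqcap_{i=1}^n v(T_i) \ \sqcap\ \bigsqcap_{j=0}^m \alpha \circ v(T'_j) . \]
By induction, erasing the values from a QCRWL($\qdom,\cdom$)-proof with root value $d$ yields a plain proof $T$ with $d \dleq v(T)$. Conversely, if $d \dleq v(T)$, attach $d$ to the root of $T$ and $v(T')$ to the root of each proper subproof $T'$. The equations for $v$ give all the required inequalities. They also show that all attached values lie above $d$, and so differ from $\bt$. Lemma~\ref{lem:traces} completes the proof. \qed
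\end{proof}

The following notions adapt those of \cite{CRR09} to general connectives.

\begin{definition}[Interpretations and Models]\label{def:model}
A \emph{fact} is a qualified statement $f_d(\tup{t}) \to t \Leftarrow \Pi$ whose arguments are terms. It \emph{entails} the fact $f_{d'}(\tup{t'}) \to t' \Leftarrow \Pi'$ if $d' \dleq d$ and some $\sigma$ satisfies $\Pi' \models_\cdom \Pi\sigma$, $\tup{t}\sigma \sqsubseteq \tup{t'}$ and $t' \sqsubseteq t\sigma$. An \emph{interpretation} $\I$ is a set of facts that contains the trivial ones and is closed under entailment.

We write $\I \Vdash \varphi$ for derivability when \textbf{DF} is replaced by the rule $\textbf{DF}_\I$, which infers $f_d(\tup{e}) \to t$ from $(e_i \to t_i)_{i=1\ldots n}$ if $(f_d(\tup{t}) \to t \Leftarrow \Pi) \in \I$. The interpretation $\I$ is a \emph{model} of $\Prog$ if, for each instance $f_d(\tup{s}) \to r \Leftarrow \Delta$ of a rule of $\Prog[\Aut_\qdom]$, it contains $f_d(\tup{s}) \to t \Leftarrow \Pi$ whenever $\I \Vdash r \to t \Leftarrow \Pi$ and $\I \Vdash \delta \Leftarrow \Pi$ for all $\delta \in \Delta$. Finally, $\Prog \qmod \varphi$ means that $\I \Vdash \varphi$ for all models $\I$ of $\Prog$. \qed
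\end{definition}

\begin{theorem}[Characterization of program semantics]\label{thm:sem}
For every qualified program $\Prog$, the set $\Sp$ of derivable facts is the least model of $\Prog$. For every qualified statement $\varphi$, the following are equivalent:
\[ (a)\ \ \Prog \qder \varphi \qquad (b)\ \ \Prog \qmod \varphi \qquad (c)\ \ \Sp \Vdash \varphi . \]
\end{theorem}
\begin{proof}
$\Sp$ is an interpretation. This follows from Lemma~\ref{lem:crwl}(2) applied to $\Prog[\Aut_\qdom]$, since a transition from $d$ is also available from every $d' \dleq d$. Productions between terms are proved by \textbf{TI}, \textbf{RR} and \textbf{DC} alone, so the approximation property also holds for $\Vdash$.

\smallskip\noindent
[$(a) \Rightarrow (b)$] Let $\I$ be a model, and use induction on the proof. In a \textbf{DF} step, the body premises hold in $\I$ by induction. The model condition supplies the fact needed for a $\textbf{DF}_\I$ step with the same argument premises. The other steps are unchanged.

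\smallskip\noindent
[$(c) \Rightarrow (a)$] Again we use induction. Consider a $\textbf{DF}_{\Sp}$ step with premises $e_i \to t_i$ and a non-trivial fact $f_d(\tup{t}) \to t \Leftarrow \Pi$. A proof of this fact ends in \textbf{DF}, with a rule instance $f_d(\tup{s}) \to r \Leftarrow \Delta$, and $s_i \sqsubseteq t_i$ by approximation. The induction hypothesis and entailment derive $e_i \to s_i$. The same instance and body subproofs then derive $f_d(\tup{e}) \to t$.

\smallskip\noindent
[$(b) \Rightarrow (c)$] It suffices to show that $\Sp$ is a model. If the body premises of an instance $f_d(\tup{s}) \to r \Leftarrow \Delta$ hold in $\Sp$, they are derivable by $(c) \Rightarrow (a)$. Together with $s_i \to s_i$ they derive the required fact.

\smallskip
Finally, let $\I$ be a model and let $\varphi \in \Sp$ be non-trivial. Then $\I \Vdash \varphi$ by $(a) \Rightarrow (b)$. By approximation, the fact used in the last step entails $\varphi$. Hence $\Sp \subseteq \I$. \qed
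\end{proof}

\subsection{Goals and their Solutions}

As in \cite{CRR09}, a \emph{goal} has the form $(\delta_i \sharp W_i,\ W_i \trianglerighteq \beta_i)_{i=1\ldots m}$, with distinct qualification variables $W_i$ and thresholds $\beta_i \in D$. A \emph{solution} is a triple $\langle\sigma,\mu,\Pi\rangle$, where $\sigma$ is a substitution and $\mu$ maps the $W_i$ into $D$, such that $\beta_i \dleq W_i\mu$ and $\Prog \qder \delta_i\sigma \sharp W_i\mu \Leftarrow \Pi$ for all $i$. An unqualified goal is a sequence of atomic constraints $\delta_i$. Its solutions are the pairs $\langle\sigma,\Pi\rangle$ for which all $\delta_i\sigma \Leftarrow \Pi$ are derivable.

\section{Elimination by Program Transformation}\label{sec:transf}

The program $\Prog[\Aut_\qdom]$ is unqualified, but it is usually infinite. Our first transformation replaces $\Aut_\qdom$ by a finite automaton.

\begin{lemma}[Thresholds are regular]\label{lem:regular}
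Let $\Prog$ be finite and tame, and let $U \subseteq D$ be non-empty and upward closed. Some finite automaton has a state $q$ with $L(q) = \{\tau \mid \val(\tau) \in U\}$.
\end{lemma}
\begin{proof}
Take $A$ and $Q$ from Proposition~\ref{prop:finite}. All values of traces lie in $A$. Use $Q$ as the set of states, with
\[ J \step R(J_1,\dots,J_N) \quad\text{iff}\quad \gamma_R(J_1 \times \dots \times J_N) \subseteq J . \]
We show by induction on $\tau$ that $\tau \in L(J)$ iff $\val(\tau) \in J$. For $\bullet$ both sides hold, as $\tp \in J$. For $R(\tup{\tau})$, the forward direction follows from the definition of the transitions. The converse follows from Proposition~\ref{prop:finite}(2) with $a_i = \val(\tau_i)$. Now take $q = U \cap A$. \qed
\end{proof}

The second transformation makes the target program independent of the automaton. Each function receives one more argument, which says which rules it may apply. This argument is generated lazily from a transition table and consumed by pattern matching.

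Let $\Prog$ be finite, and suppose that $\Sigma$ has a binary constructor, written `$:$'. It may also occur in $\Prog$. Let $\fn{list}(x_1,\dots,x_n)$ abbreviate $x_1 : (\cdots : (x_n : \fn{false}))$, and let $\underline{n}$ be the list of $n$ copies of $\fn{true}$. Choose distinct total ground terms $\fn{tag}_R$ for the rules, for instance lists of booleans. Put
\[ \widehat{R}(u_1,\dots,u_N) = \fn{list}(\fn{tag}_R,u_1,\dots,u_N) . \]
A trace $\tau$ is encoded by the ground term $\widehat{\tau}$ obtained by replacing $\bullet$ with $\bot$ and each $R$ with $\widehat{R}$.

Each defined symbol $f$ of arity $n$ gives a new symbol $f'$ of arity $n+1$. Let $o\langle\tup{u}\rangle$ be obtained from $o$ by priming the symbol at the $i$-th site and giving it $u_i$ as last argument. We write $o\langle u\rangle$ when all the $u_i$ equal $u$. The program $\PT$ is defined in Fig.~\ref{fig:transf}. It has $2|\Prog|+4$ rules, it has no conditions besides the translated ones, and its definition mentions neither $\qdom$ nor the connectives.

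\begin{figure}[t]
\small\centering
\begin{tabular}{|@{\quad}l@{\quad}|}\hline
\\[-4pt]
\textbf{For each rule} $R : f(\tup{t}) \to r \Leftarrow \Delta$ with $N$ body sites, and fresh $V_1,\dots,V_N$:\\[5pt]
\quad $f'(\tup{t},\widehat{R}(V_1,\dots,V_N)) \to (r \Leftarrow \Delta)\langle V_1,\dots,V_N\rangle$\\[3pt]
\quad $\fn{pick}(Z,\ \widehat{R}(V_1,\dots,V_N) : Y) \to \widehat{R}(\fn{gen}(Z,V_1),\dots,\fn{gen}(Z,V_N))$\\[6pt]
\hline
\\[-4pt]
\textbf{Fixed rules:}\\[5pt]
\quad $\fn{gen}(Z,V) \to \fn{pick}(Z,\fn{nth}(Z,V))$\\[3pt]
\quad $\fn{pick}(Z,\ X : Y) \to \fn{pick}(Z,Y)$\\[3pt]
\quad $\fn{nth}(X : Y,\ \fn{false}) \to X$\\[3pt]
\quad $\fn{nth}(X : Y,\ \fn{true} : V) \to \fn{nth}(Y,V)$\\[6pt]
\hline
\end{tabular}
\caption{The program $\PT$. The defined symbols $\fn{gen}$, $\fn{pick}$ and $\fn{nth}$ are new}\label{fig:transf}
\end{figure}

For the next two lemmas, fix a satisfiable $\Pi$ and put $M(u) = \{w \mid \PT \cder u \to w \Leftarrow \Pi\}$. By Lemma~\ref{lem:crwl}, $M(u)$ is downward closed, it grows with $u$, and it equals $\{w \mid w \sqsubseteq u\}$ when $u$ is a term. It always contains $\bot$.

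\begin{lemma}[The additional argument]\label{lem:arg}
For any expressions $\tup{u}$, $\PT \cder \psi\langle\tup{u}\rangle \Leftarrow \Pi$ iff some $\tup{\tau} \in \Trc(\psi \Leftarrow \Pi)$ satisfies $\widehat{\tau_i} \in M(u_i)$ for all $i$.
\end{lemma}
\begin{proof}
Each direction is an induction on the given proof, for all $\psi$ and $\tup{u}$. The statements $\psi \Leftarrow \Pi$ and $\psi\langle\tup{u}\rangle \Leftarrow \Pi$ are trivial together, and then the claim holds because $\widehat{\bullet} = \bot$. The steps \textbf{RR}, \textbf{DC}, \textbf{PF} and \textbf{AC} correspond directly, with the same side conditions, and so do the premises for the original arguments in \textbf{DF}. We treat the outermost site of $\psi = (f(\tup{e}) \to t)$, whose additional argument is $u_1$.

\smallskip\noindent
($\Rightarrow$) The last step uses the translation of a rule $R$ for $f$ and a substitution $\theta$. Its premise for the last argument says that $\widehat{R}(\tup{V}\theta) \in M(u_1)$. Its body premises are those of the instance $R\theta$, with additional arguments $V_j\theta$. By induction, the latter premises have plain proofs whose traces satisfy $\widehat{\tau'_j} \in M(V_j\theta)$, that is, $\widehat{\tau'_j} \sqsubseteq V_j\theta$. A \textbf{DF} step with $R\theta$ assigns $\tau_1 = R(\tup{\tau'})$ to the outermost site. Since $\widehat{\tau_1} \sqsubseteq \widehat{R}(\tup{V}\theta)$, we get $\widehat{\tau_1} \in M(u_1)$.

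\smallskip\noindent
($\Leftarrow$) Let the last plain step use $R\theta$ and assign $\tau_1 = R(\tup{\tau'})$. Redefine $\theta$ on the fresh variables by $V_j\theta = \widehat{\tau'_j}$, and apply \textbf{DF} with the translation of $R$. The premise for the last argument is the hypothesis $\widehat{\tau_1} \in M(u_1)$. The body premises follow by induction, because $\widehat{\tau'_j} \in M(\widehat{\tau'_j})$. \qed
\end{proof}

Let $\Aut$ be an automaton with states $0,\dots,s-1$. Let $\fn{row}_q$ be a list of the terms $\widehat{R}(\underline{q_1},\dots,\underline{q_N})$ for all transitions $q \step R(\tup{q})$. Put $\fn{tab} = \fn{list}(\fn{row}_0,\dots,\fn{row}_{s-1})$ and $\code{\Aut,q} = \fn{gen}(\fn{tab},\underline{q})$.

\begin{lemma}[The generator]\label{lem:gen}
For every trace $\tau$, $\widehat{\tau} \in M(\code{\Aut,q})$ iff $\tau \in L(q)$.
\end{lemma}
\begin{proof}
Let $h$ be $\fn{gen}$, $\fn{pick}$ or $\fn{nth}$, and let $\tup{s}$ be total ground terms. Then
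\begin{equation}\label{eq:unfold}
M(h(\tup{s})) = \{\bot\} \cup \bigcup \{ M(r\theta) \mid (h(\tup{t}) \to r) \in \PT,\ \tup{t}\theta = \tup{s} \} .
\end{equation}
The inclusion $\supseteq$ follows from \textbf{DF}. Conversely, a \textbf{DF} step for $h(\tup{s})$ uses some $\theta'$ with $\tup{t}\theta' \sqsubseteq \tup{s}$. As $\tup{t}$ is linear and total, some $\theta$ satisfies $\tup{t}\theta = \tup{s}$ and $X\theta' \sqsubseteq X\theta$ for all variables $X$ of $\tup{t}$. These include the variables of $r$, so $M(r\theta') \subseteq M(r\theta)$.

Repeated use of (\ref{eq:unfold}) gives $M(\fn{nth}(\fn{tab},\underline{q})) = M(\fn{row}_q)$. Since \textbf{DF} depends on an argument $e$ only through $M(e)$, it follows that $M(\code{\Aut,q}) = M(\fn{pick}(\fn{tab},\fn{row}_q))$. Applying (\ref{eq:unfold}) along the row, we obtain
\[ M(\code{\Aut,q}) = \{\bot\} \cup \bigcup_{q \step R(\tup{q})} M\bigl(\widehat{R}(\code{\Aut,q_1},\dots,\code{\Aut,q_N})\bigr) . \]
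The tags are total and distinct. Hence, by \textbf{DC} and approximation, $\widehat{R'}(\tup{w}) \in M(\widehat{R}(\tup{u}))$ iff $R' = R$ and $w_j \in M(u_j)$ for all $j$. The claim now follows by induction on $\tau$. \qed
\end{proof}

We can now prove the main theorem.

\begin{theorem}[Elimination of qualification]\label{thm:main}
Let $\cdom$ be any constraint domain, and let $\Prog$ be a finite tame program over any qualification structure $\qdom$. In particular, $\Prog$ may be any finite QCFLP($\qdom,\cdom$)-program, whether or not $\qdom$ is expressible in $\cdom$. For every $d \in D$ there are a finite automaton $\Aut_d$ and a state $q_d$ such that, for all statements $\psi \Leftarrow \Pi$, the following are equivalent:
\begin{enumerate}
\item[(a)] $\Prog \qder \psi\sharp d \Leftarrow \Pi$.
\item[(b)] $\Prog \qmod \psi\sharp d \Leftarrow \Pi$.
\item[(c)] $\Sp \Vdash \psi\sharp d \Leftarrow \Pi$.
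\item[(d)] $\Prog[\Aut_d] \cder \psi[q_d] \Leftarrow \Pi$.
\end{enumerate}
If $\Sigma$ has a binary constructor, let $\code{d}$ be the ground expression $\code{\Aut_d,q_d}$. Then these conditions are also equivalent to:
\begin{enumerate}
\item[(e)] $\PT \cder \psi\langle\code{d}\rangle \Leftarrow \Pi$.
\end{enumerate}
Both $\Prog[\Aut_d]$ and $\PT$ are finite CFLP($\cdom$)-programs, and $\PT$ is independent of $\qdom$, of the connectives and of $d$.
\end{theorem}
\begin{proof}
Conditions (a), (b) and (c) are equivalent by Theorem~\ref{thm:sem}. Obtain $\Aut_d$ and $q_d$ from Lemma~\ref{lem:regular} with $U = \{x \mid d \dleq x\}$. By Lemma~\ref{lem:traces}, (a) says that some tuple in $\Trc(\psi \Leftarrow \Pi)$ has all its components in $L(q_d)$. This is equivalent to (d) by Lemma~\ref{lem:spec}. For satisfiable $\Pi$ it is equivalent to (e) by Lemmas~\ref{lem:arg} and~\ref{lem:gen}. For unsatisfiable $\Pi$, both (a) and (e) hold by \textbf{TI}. The last assertion follows from the two constructions. \qed
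\end{proof}

Lemma~\ref{lem:regular} allows any non-empty upward closed set. The same transformations therefore enforce, for each call in a statement, a strict threshold below $\tp$ or a disjunction of thresholds.

The next theorem treats goals. Its first part enforces the thresholds inside the target program. Its second part recovers all the admissible values of the qualification variables.

\begin{theorem}[Preservation of solutions]\label{thm:goals}
Let $\Prog$ be finite and tame, let $\Sigma$ have a binary constructor, and let $G = (\delta_i\sharp W_i,\ W_i \trianglerighteq \beta_i)_{i=1\ldots m}$.
\begin{enumerate}
\item $\langle\sigma,\mu,\Pi\rangle$ solves $G$ for some $\mu$ iff $\langle\sigma,\Pi\rangle$ solves $(\delta_i\langle\code{\beta_i}\rangle)_{i=1\ldots m}$ in $\PT$.
\item Give the $j$-th site of $\delta_i$ a fresh variable $V_{ij}$. Then $\langle\sigma,\mu,\Pi\rangle$ solves $G$ iff $\beta_i \dleq W_i\mu$ for all $i$ and there are traces $\tau_{ij}$, with $W_i\mu \dleq \val(\tau_{ij})$, such that $\langle\sigma \uplus \{V_{ij} \mapsto \widehat{\tau_{ij}}\}_{i,j},\Pi\rangle$ solves $(\delta_i\langle\tup{V_i}\rangle)_{i=1\ldots m}$ in $\PT$.
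\end{enumerate}
\end{theorem}
\begin{proof}
[\emph{1.}] By Lemma~\ref{lem:traces}, derivability at a level implies derivability at every lower level. So some $\mu$ works iff $W_i \mapsto \beta_i$ works. Apply Theorem~\ref{thm:main} to each $\delta_i\sigma$, noting that $\sigma$ leaves the ground expression $\code{\beta_i}$ unchanged.

\smallskip\noindent
[\emph{2.}] If $\Pi$ is unsatisfiable, both sides reduce to the threshold conditions, with $\tau_{ij} = \bullet$. Otherwise the forward direction follows from Lemmas~\ref{lem:traces} and~\ref{lem:arg}. For the converse, Lemma~\ref{lem:arg} gives plain proofs whose traces satisfy $\widehat{\tau'_{ij}} \sqsubseteq \widehat{\tau_{ij}}$. Thus $\tau'_{ij}$ results from $\tau_{ij}$ by replacing subtraces with $\bullet$. Monotonicity gives $\val(\tau_{ij}) \dleq \val(\tau'_{ij})$, and Lemma~\ref{lem:traces} applies. \qed
\end{proof}

Without a binary constructor, the same proof gives item~1 for the goal $(\delta_i[q_{\beta_i}])_{i=1\ldots m}$ and the program $\Prog[\Aut]$, where $\Aut$ is the disjoint union of the $\Aut_{\beta_i}$.

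\section{Size and Limits of the Transformation}\label{sec:limits}

\subsection{The Number of Versions}

Say that $(\Aut,q)$ is \emph{correct at} $\beta$ for $\Prog$ if $\Prog[\Aut] \cder \psi[q] \Leftarrow \Pi$ is equivalent to $\Prog \qder \psi\sharp\beta \Leftarrow \Pi$ for all statements. Every program made of renamed copies of rules of $\Prog$, with at most $s$ versions of each function, has the form $\Prog[\Aut]$ for an automaton with $s$ states. We therefore count states.

In this subsection $\qdom$ is a qualification domain. Fix distinct factors $\alpha_1,\dots,\alpha_k \notin \{\bt,\tp\}$ and a threshold $\beta \ne \bt$. For $n \in \NAT^k$ write $\alpha^n = \alpha_1^{n_1} \circ \dots \circ \alpha_k^{n_k}$. Put
\[ K = \{n \in \NAT^k \mid \beta \dleq \alpha^n\}, \qquad J - n = \{m \in \NAT^k \mid n+m \in J\} \quad (J \subseteq \NAT^k) . \]
The set $K$ is downward closed and contains $0$. Let $s(\tup{\alpha},\beta)$ be the number of distinct sets $K-n$ with $n \in K$.

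\begin{theorem}[Explicit specialization]\label{thm:upper}
The number $s(\tup{\alpha},\beta)$ is finite. It is at most $(h+1)^k$ if $\beta \ntrianglelefteq \alpha_i^{h+1}$ for all $i$. Every QCFLP($\qdom,\cdom$)-program with factors in $\{\tp,\alpha_1,\dots,\alpha_k\}$ has an automaton with $s(\tup{\alpha},\beta)$ states that is correct at $\beta$ and has at most one transition for each state and rule.
\end{theorem}
\begin{proof}
By Dickson's lemma, $\NAT^k \setminus K$ has finitely many minimal elements. Let $H$ bound their coordinates. Whether $n+m$ lies above one of them depends on $n$ only through the numbers $\min(n_i,H)$. So there are finitely many sets $K-n$. Under the hypothesis on $h$ we have $K \subseteq \{0,\dots,h\}^k$, which gives the stated bound.

Let $\varepsilon_R$ be the $i$-th unit vector if $R$ has factor $\alpha_i$, and $0$ if it has factor $\tp$. Take the sets $K-n$ with $n \in K$ as states, with the transitions
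\[ J \step R(J-\varepsilon_R,\dots,J-\varepsilon_R) \qquad\text{whenever } \varepsilon_R \in J . \]
We show by induction on $\tau$ that, for $n \in K$, $\tau \in L(K-n)$ iff $\beta \dleq \alpha^n \circ \val(\tau)$. For $\bullet$ both sides hold. For $\tau = R(\tup{\tau})$, put $n' = n+\varepsilon_R$. Distributivity gives
\[ \alpha^n \circ \val(\tau) = \alpha^{n'} \sqcap \bigsqcap_j \alpha^{n'} \circ \val(\tau_j) . \]
This lies above $\beta$ iff $n' \in K$ and, by induction, $\tau_j \in L(K-n')$ for all $j$. That is the condition for $\tau \in L(K-n)$. Taking $n=0$, Lemmas~\ref{lem:spec} and~\ref{lem:traces} show that the state $K$ is correct at $\beta$. \qed
\end{proof}

The rules of a version of $f$ thus correspond to a subset of the rules of $f$, and no new non-determinism appears. If some $h$ as in the theorem exists and $\beta \dleq \alpha^n$ is decidable, then the finite set $K$ can be computed, and with it the automaton. This is so in $\U$ with rational factors and threshold.

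\begin{example}[The program of Fig.~\ref{fig:example}]
Let $x,y,z$ be the unit vectors for $0.9$, $0.8$ and $0.7$. For $\beta = 0.65$ we get $K = \{0,x,2x,3x,4x,y,x+y,z\}$. The states numbered $4,3,2,1,0$ in the figure are $K$, $\{0,x,2x,3x,y\}$, $\{0,x,2x\}$, $\{0,x\}$ and $\{0\}$. \qed
\end{example}

For the negative results we assume a constant $\fn{nil}$ and unary constructors $c_1,\dots,c_k$, and we use the \emph{walk program}
\[ R_0 : \fn{walk}(\fn{nil}) \qto{\tp} \fn{true}, \qquad R_i : \fn{walk}(c_i(X)) \qto{\alpha_i} \fn{walk}(X) \quad (1 \le i \le k). \]
For a word $u = i_1 \dots i_l$, put $c_u = c_{i_1}(\cdots c_{i_l}(\fn{nil}))$ and $\tau_u = R_{i_1}(\cdots R_{i_l}(R_0))$. The statement $\fn{walk}(c_u) \to \fn{true} \Leftarrow \emptyset$ has $\tau_u$ as its only trace. Indeed, induction on $u$ and approximation show that every plain proof of $\fn{walk}(t) \to \fn{true} \Leftarrow \emptyset$ with $t \sqsubseteq c_u$ has this trace.

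\begin{theorem}[Optimality]\label{thm:lower}
\begin{enumerate}
\item If $\qdom$ is linearly ordered, then for all $\tup{\alpha}$ and $\beta$, every automaton correct at $\beta$ for the walk program has at least $s(\tup{\alpha},\beta)$ states.
\item For all $k \ge 1$ and $h \ge 0$ there are $\qdom$, $\tup{\alpha}$ and $\beta$, with $\beta \ntrianglelefteq \alpha_i^{h+1}$ for all $i$, for which every such automaton has at least $(h+1)^k$ states.
\end{enumerate}
\end{theorem}
\begin{proof}
We use the fooling set argument \cite{Bir92}. Let $(\Aut,q)$ be correct. By Lemmas~\ref{lem:spec} and~\ref{lem:traces}, $\tau_u \in L(q)$ iff the vector of letter counts of $u$ lies in $K$. Suppose that pairs of vectors $(n^i,m^i)$, $1 \le i \le s$, satisfy $n^i+m^i \in K$, and that for $i \ne j$ at least one of $n^i+m^j$ and $n^j+m^i$ is outside $K$. Choose words $u_i,v_i$ with counts $n^i,m^i$. Let $p_i$ be the state reached after $u_i$ in a derivation of $\tau_{u_iv_i} \in L(q)$. If $p_i = p_j$, then both $\tau_{u_iv_j}$ and $\tau_{u_jv_i}$ belong to $L(q)$, which forces $i=j$. So $\Aut$ has at least $s$ states.

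\smallskip\noindent
[\emph{1.}] Since $\alpha^n \dleq \alpha^{n'}$ implies $K-n \subseteq K-n'$, the sets $K-n$ with $n \in K$ form a chain $J_1 \subsetneq \dots \subsetneq J_s$. Write $J_i = K-n^i$ and choose $m^i \in J_i \setminus J_{i-1}$, where $J_0 = \emptyset$. Then $n^i+m^i \in K$, and $n^i+m^j \notin K$ for $i<j$.

\smallskip\noindent
[\emph{2.}] Take $(0,1]^k$ with the coordinatewise order and product, and adjoin an absorbing bottom element. Let $\alpha_i$ have $1/2$ in position $i$ and $1$ elsewhere, and let $\beta = (2^{-h},\dots,2^{-h})$. Then $K = \{0,\dots,h\}^k$. Use the pairs $(n,(h,\dots,h)-n)$ with $n \in K$. Two distinct vectors differ in some coordinate, and one of the two crossed sums exceeds $h$ there. \qed
\end{proof}

\subsection{Tameness and Effectiveness}

Definition~\ref{def:tame} asks the basic connectives to be attenuating, and to preserve joins if joins are used. If either requirement is dropped, finite elimination can fail, whatever transformation is used. Call a set $Z$ of words \emph{definable} if there are a finite CFLP($\cdom$)-program $\Prog'$ and an expression $e$ such that $u \in Z$ iff $\Prog' \cder e\{X \mapsto c_u\} \to \fn{true} \Leftarrow \emptyset$.

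\begin{proposition}[Both requirements are needed]\label{prop:sharp}
Let $\cdom$ have countably many symbols and basic values. In each of the following settings, the walk program with $k=2$ can be given connectives such that
\[ Z_\beta = \{u \mid \Prog \qder (\fn{walk}(c_u) \to \fn{true})\sharp\beta \Leftarrow \emptyset\} \]
is not definable for some $\beta$:
\begin{enumerate}
\item $D = [0,1]$, with arbitrary monotonic connectives.
\item $D = [0,1]^2$, with connectives defined by terms over $\sqcup$ and finitely many attenuating connectives.
\end{enumerate}
\end{proposition}
\begin{proof}
Up to renaming there are countably many pairs $(\Prog',e)$. It suffices to obtain uncountably many sets $Z_\beta = \{u \mid \beta \dleq \val(\tau_u)\}$. In both cases $R_0$ keeps the constant $\tp$.

\smallskip\noindent
[\emph{1.}] Give $R_1$ and $R_2$ the connectives $\phi_1(x) = x/2$ and $\phi_2(x) = (1+x)/2$. The values $\val(\tau_u)$ are the dyadic rationals in $(0,1]$. They are dense, so the sets $Z_\beta$ with $0<\beta\le 1$ are pairwise distinct.

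\smallskip\noindent
[\emph{2.}] The maps $g_i(x,y) = (x,\min(y,\phi_i(x)))$ and $g(x,y) = (\min(x,y),y)$ are attenuating connectives, and so are the constants $(1,0)$ and $(0,1)$. Give $R_i$ the connective
\[ \gamma_i(z) = g\bigl(g_i(z) \sqcup (1,0)\bigr) \sqcup (0,1) . \]
Then $\gamma_i(x,1) = (\phi_i(x),1)$, so the thresholds $(\beta,1)$ yield the sets of item~1. \qed
\end{proof}

Theorem~\ref{thm:main} asserts that $\Aut_d$ exists. In its generality, this cannot be strengthened to an algorithm.

\begin{proposition}[No general algorithm]\label{prop:noneff}
No algorithm, given procedures for the order and the operation of a computable linearly ordered qualification domain, together with $\alpha_1$ and $\beta$, returns a finite automaton correct at $\beta$ for the walk program with $k=1$.
\end{proposition}
\begin{proof}
Given a Turing machine, order the free abelian group $\mathbb{Z} + \mathbb{Z}x$ as follows. If the machine halts after exactly $l$ steps, treat $x$ as $l+\sqrt{2}$. Otherwise treat $x$ as larger than every integer. This order is decidable, uniformly in the machine. To find the sign of $a+cx$ with $c \ne 0$, run the machine for $|a|$ steps. If it halts, $x$ is known. If it does not, then $x>|a|$ and the sign is that of $c$.

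The non-negative elements and $\infty$, with addition and the reversed order, form a qualification domain. Take $\alpha_1 = 1$ and $\beta = x$. Then $K = \NAT$ iff the machine never halts. From a correct finite $(\Aut,q)$ one can decide whether $L(q)$ contains every $\tau_u$, since this is the universality problem for a finite word automaton. The algorithm would therefore decide the halting problem. \qed
\end{proof}

\section{Conclusions}\label{sec:concl}

For finite programs, the reduction of qualified to unqualified constraint functional logic programming does not depend on the expressibility hypothesis of \cite{CRR09}. It holds over every constraint domain and for all tame connectives. At a fixed threshold, finitely many renamed copies of the rules suffice. Given a binary constructor, one program suffices for all tame qualifications of the same rules and all thresholds. For linearly ordered qualification domains we have found the exact worst-case number of versions.

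The transformation of \cite{CRR09} keeps two advantages where it applies. It covers infinite programs with infinitely many factors, and it translates a threshold directly, whereas our automaton may be large and cannot always be computed. Our results concern declarative semantics, and we have not compared the two methods under narrowing. That comparison, and extensions to higher-order functions and proximity relations, are left for future work.

\end{document}
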